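\documentclass[11pt]{article}
\usepackage[scale=0.8]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm}
\usepackage{enumerate}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\src}{\bm{s}}
\newcommand{\mic}{\bm{m}}
\newcommand{\rv}{\bm{r}}
\newcommand{\xv}{\bm{x}}
\newcommand{\yv}{\bm{y}}
\newcommand{\zv}{\bm{z}}
\newcommand{\ev}{\bm{e}}
\newcommand{\ov}{\bm{o}}
\newcommand{\lv}{\bm{\ell}}
\newcommand{\qv}{\bm{q}}
\newcommand{\Room}{\mathcal{R}}
\newcommand{\Cong}{\mathcal{C}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\sf Hearing Every Absorbing Cuboid Room\\ Takes Exactly Seven Microphones}
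\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many microphones a fixed array needs in order to identify every cuboid room in which it may be placed. The unknowns are the dimensions, position and orientation of the room, its wall coefficients and the source location. In the image source model with absorbing walls, the answer is seven. Almost every array of seven microphones determines all rooms, whereas every array of six confuses two cubes arranged as a twinned crystal. The proof rests on a complete description of what a single microphone hears, with no genericity assumption. We obtain it by factorizing a divergent series built from the impulse response. This description needs absorption: two rigid rooms with different dimensions can produce the same response at every point of a common cross-section. The results hold at any sampling frequency, and on compact sets of parameters finitely many samples give H\"older stability.
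\end{abstract}

\section{Introduction}

\subsection{From image source recovery to array design}

Kac's question \cite{kac} concerns the information that the spectrum of a domain carries about its shape. Its counterpart in room acoustics replaces the spectrum by the pressure recorded at a few points. Deleforge, Foy, Privat and Sprunck \cite{dfps} study this problem for a cuboid room. An array of known geometry is placed at an unknown position and orientation, and it records low-pass samples of the response to an impulse emitted at an unknown point. With a spherical array of 32 microphones, they recover the image sources numerically. Their companion paper \cite{reversing} deduces from these the 18 parameters of the model.

These experiments are run on randomly drawn rooms. An array, however, is built once, before the room is known. This suggests the following question.
\begin{quote}
\emph{How many microphones must an array have for its measurements to determine every cuboid room, wherever the source and the array are placed?}
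\end{quote}
Since four distances locate a point in space, one might expect the answer to be four. We show that it is seven. Three difficulties have to be handled:
\begin{itemize}
\item echoes are unlabeled, and many of them may arrive at the same instant;
\item the signals are filtered and sampled, so times of arrival cannot be read off;
\item no room or placement may be discarded as exceptional.
\end{itemize}

\subsection{State of the art}

The closest uniqueness theorems fix the room first and then choose the microphones. Dokmani\'c, Parhizkar, Walther, Lu and Vetterli \cite{pnas} prove that first-order echoes at four randomly placed microphones almost surely reveal a given convex polyhedral room. Boutin and Kemper \cite{drone} show that a generic placement of a rigid non-coplanar array of four microphones is enough. In both works, first-order echoes are assumed to have been told apart from the others, and the set of bad placements depends on the room. These results therefore do not provide one array that works in all situations.

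A single response has also been studied. Convex polygons with a collocated source and receiver are treated in \cite{polygon}. For cuboids, Yu and Kleijn \cite{yk} give an algorithm that sorts the echoes by using the additivity of squared path lengths over the three axes. They assume that the first- and second-order pulses are available and that the first-order ones are distinguishable. They also point out the ambiguities caused by relabeling the walls and by exchanging source and receiver. We start from the same additivity, but we cannot sort echoes: Proposition~\ref{prop:rigid} shows that even the complete list of arrival times may fail to determine the dimensions of the room.

Two ideas are borrowed from other fields. First, the mirrors of a finite reflection group are classical non-uniqueness sets for spherical means; see Agranovsky and Quinto \cite{aq96,aq01}. Our lower bounds use this mechanism, with the extra constraint that the undetected measure be the difference of the image source measures of two cuboids. The extremal configuration is known in crystallography as the spinel-law twin \cite{twins}. Second, the large-order behavior of a factorially divergent series defines a derivation, which can be applied to algebraic relations between such series. This idea belongs to \'Ecalle's alien calculus \cite{ecalle}, which is applied to partial theta series in \cite{hlss}. We only need the elementary form due to Borinsky \cite{borinsky}, who builds on Bender \cite{bender}.

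\subsection{Main contributions and organization of the article}

Section~\ref{sec:model} sets up the model. In Section~\ref{sec:one}, we find all the ambiguities left by one microphone in an absorbing room (Theorem~\ref{th:one}), and we show that rigid rooms have further ones. Section~\ref{sec:array} contains the main result, Theorem~\ref{th:seven}. The minimal number of microphones is four for rooms without symmetry, six if only the cubes with identical walls are excluded, and seven for all absorbing rooms. Section~\ref{sec:stable} treats finitely many noisy samples (Theorem~\ref{th:stable}). To our knowledge, these three theorems are new.

\section{Modeling of the identification problem}\label{sec:model}

\subsection{The direct problem}

A \emph{room} $\Room$ is an open cuboid $\Omega\subset\R^3$, in any position, together with a reflection coefficient in $(0,1]$ for each wall. A \emph{scene} is a pair $S=(\Room,\src)$, where $\src\in\Omega$ is the source.

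Choose coordinates in which $\Omega=\prod_{i=1}^3(0,L_i)$. Let $\alpha_i$ and $\beta_i$ be the coefficients of the walls at $0$ and $L_i$ on the $i$-th axis, and put $\rho_i=\alpha_i\beta_i$. The image sources $\rv_k$ and their amplitudes $w_k$ are those of Allen and Berkley \cite{ab}:
\begin{equation}\label{eq:ism}
\sum_k w_k\delta_{\rv_k}=\psi_1\otimes\psi_2\otimes\psi_3,\qquad
\psi_i=\sum_{q\in\Z}\Big(\rho_i^{|q|}\,\delta_{s_i+2qL_i}+\alpha_i^{|q-1|}\beta_i^{|q|}\,\delta_{-s_i+2qL_i}\Big).
\end{equation}
With $c$ the speed of sound, the impulse response at $\mic\in\Omega\setminus\{\src\}$ is
\[
p(\mic,t)=\sum_k w_k\frac{\delta(t-\norm{\rv_k-\mic}/c)}{4\pi\norm{\rv_k-\mic}}.
\]
It carries the same information as the \emph{echo measure}
\[
E_{S,\mic}=\sum_k w_k\,\delta_{\norm{\rv_k-\mic}},
\]
whose first atom is located at $\norm{\src-\mic}$.

\begin{definition}
A room, or a scene, is \textbf{absorbing} if $\rho_i<1$ for $i=1,2,3$.
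\end{definition}

This includes the setting of \cite{dfps}, where every wall coefficient lies in $(0,1)$. In an absorbing room the amplitudes decay geometrically, so $\int e^{\varepsilon u}\,dE_{S,\mic}(u)<\infty$ for some $\varepsilon>0$. We say that $E_{S,\mic}$ has an \emph{exponential moment}.

\paragraph{Observations}
Fix an arbitrary sampling frequency $f_s>0$. With the ideal low-pass filter used in \cite{dfps}, the microphone records
\begin{equation}\label{eq:samples}
x_n(S,\mic)=\sum_k w_k\frac{\sinc\big(\pi(n-f_s\norm{\rv_k-\mic}/c)\big)}{4\pi\norm{\rv_k-\mic}},\qquad n\in\N=\{0,1,\dots\},
\end{equation}
where $\sinc z=\sin z/z$. We keep all the image sources in this sum. Truncating it at a given reflection order produces an error that is exponentially small in that order, and this error can be counted as noise in Section~\ref{sec:stable}.

\subsection{A uniform inverse problem}

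An \emph{array} is a list of distinct points $\mic_1,\dots,\mic_M$. We work in the frame of the array, so that its unknown placement becomes the unknown position of the room. A scene is \emph{admissible} if all the $\mic_j$ lie in $\Omega\setminus\{\src\}$.

\begin{definition}
The array \textbf{confuses} two distinct admissible absorbing scenes $S$ and $S'$ if
\[
x_n(S,\mic_j)=x_n(S',\mic_j)\qquad\text{for all }n\in\N\text{ and }1\le j\le M.
\]
It \textbf{determines} $S$ if it confuses $S$ with no other admissible absorbing scene.
\end{definition}

A \emph{congruence} from $\Room$ to $\Room'$ is a Euclidean isometry that maps $\Omega$ onto $\Omega'$ and each wall onto a wall with the same coefficient. A \emph{symmetry} of $\Room$ is a congruence from $\Room$ to itself. Neither notion involves the source. For every isometry $\Phi$, the model satisfies
\begin{equation}\label{eq:invariance}
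E_{\Phi S,\Phi\mic}=E_{S,\mic}.
\end{equation}

\section{Analysis of a single impulse response}\label{sec:one}

\subsection{Uniqueness issues}

\paragraph{An example of non-uniqueness}
When all coefficients equal $1$, the model solves the wave equation with Neumann conditions. In that case the dimensions of the room cannot always be heard.

\begin{proposition}\label{prop:rigid}
Let $0<z_0<h$. Consider the rooms
\[
\Omega=\{|x|+|y|<1\}\times(0,h),\qquad \Omega'=(-\tfrac12,\tfrac12)\times(-1,1)\times(0,h),
\]
of dimensions $\sqrt2\times\sqrt2\times h$ and $1\times2\times h$, with all coefficients equal to $1$ and with the source at $(0,0,z_0)$. Their impulse responses agree at every point of their common cross-section by the plane $y=\frac12$.
\end{proposition}

\begin{proof}
The source lies above the center of both floors. The image sources are therefore $\Lambda\times V$ and $\Lambda'\times V$, with unit amplitudes and the same set of heights $V$, where
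\[
\Lambda=\{(i,j)\in\Z^2:\ i+j\text{ even}\},\qquad \Lambda'=\Z\times2\Z .
\]
Send $(i,j)\in\Lambda$ to itself if $i$ is even, and to $(i,1-j)$ if $i$ is odd. This is a bijection from $\Lambda$ to $\Lambda'$, and it preserves the distance to each point of the line $y=\frac12$.
\end{proof}

This is a geometric form of a theta function identity of Ramanujan \cite[Chapter~16, Entry~30(i)]{berndt}. After scaling, it shows that no planar array, however many microphones it has, hears the dimensions of all rigid rooms.

\paragraph{Absorption restores uniqueness}
If the two rooms above are given absorbing walls, their times of arrival still coincide. The next theorem shows that no choice of absorbing coefficients can make the amplitudes coincide as well.

\begin{theorem}\label{th:one}
Let $S=(\Room,\src)$ and $S'=(\Room',\src')$ be absorbing scenes, and let $\mic\in\Omega\setminus\{\src\}$ and $\mic'\in\Omega'\setminus\{\src'\}$. The following are equivalent:
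\begin{enumerate}[(i)]
\item $x_n(S,\mic)=x_n(S',\mic')$ for all $n\in\N$;
\item $E_{S,\mic}=E_{S',\mic'}$;
\item there is a congruence $\Phi$ from $\Room$ to $\Room'$ such that, in coordinates aligned with the walls of $\Omega$,
\[
\{(\Phi^{-1}\src')_i,\ (\Phi^{-1}\mic')_i\}=\{s_i,m_i\},\qquad i=1,2,3.
\]
\end{enumerate}
A congruence as in (iii) satisfies
\begin{equation}\label{eq:midpoint}
\Phi\Big(\frac{\src+\mic}{2}\Big)=\frac{\src'+\mic'}{2}.
\end{equation}
\end{theorem}

Thus one microphone, placed anywhere, hears the three dimensions and the six coefficients. It also locates itself and the source, up to a symmetry of the room and an exchange of their coordinates along any of the axes.

\subsection{Proof of Theorem~\ref{th:one}}

We first recover the echo measure from the samples (Lemma~\ref{lem:sampling}). We then attach a measure to each axis and show that it determines the parameters of that axis (Lemma~\ref{lem:1d}). The main step is to separate the three axes (Lemmas~\ref{lem:growth} and~\ref{lem:factor}).

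We will use twice the following standard fact. A finite signed measure on $\R$ whose total variation has an exponential moment is zero as soon as all its moments vanish. Indeed, its Fourier transform is analytic in a strip and vanishes to infinite order at $0$.

\begin{lemma}\label{lem:sampling}
Let $\nu$ be a finite signed measure on $[0,\infty)$ such that $|\nu|$ has an exponential moment. If $\int\sinc(\pi(n-u))\,d\nu(u)=0$ for all $n\in\N$, then $\nu=0$.
\end{lemma}

\begin{proof}
Put $y_n^{(j)}=\int u^j\sinc(\pi(n-u))\,d\nu(u)$. Then
\[
n\,y_n^{(j)}-y_n^{(j+1)}=\frac{(-1)^{n+1}}{\pi}\int u^j\sin(\pi u)\,d\nu(u).
\]
If $y_n^{(j)}=0$ for all $n$, then $|y_n^{(j+1)}|$ does not depend on $n$. It tends to $0$ as $n\to\infty$ by dominated convergence, so it is zero. By induction, all the $y_n^{(j)}$ vanish. Hence the measure $\sinc(\pi(n-\cdot))\,\nu$ is zero for every $n\in\N$. Its density does not vanish on $(n-1,n+1)$, and these intervals cover $[0,\infty)$.
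\end{proof}

Fix an axis and omit its index. The \emph{axial measure} $\mu$ is the image of $\psi$ under $x\mapsto|x-m|$. Set
\[
d=|s-m|\ge0,\qquad a=\min(s,m)>0,\qquad b=L-\max(s,m)>0,
\]
so that $L=a+b+d$. Suppose that $s\le m$, and split each of the two sums in \eqref{eq:ism} into $q\le0$ and $q\ge1$. This gives
\begin{equation}\label{eq:axial}
\mu=\sum_{n\ge0}\rho^n\Big(\delta_{d+2nL}+\alpha\,\delta_{d+2a+2nL}+\beta\,\delta_{d+2b+2nL}+\rho\,\delta_{d+2a+2b+2nL}\Big).
\end{equation}
Reversing the axis exchanges $(a,\alpha)$ with $(b,\beta)$, so \eqref{eq:axial} also holds when $s>m$. The first atom of $\mu$ is at $d$ and has mass $1$.

\begin{lemma}\label{lem:1d}
For $\alpha,\beta\in(0,1]$, the measure $\mu$ determines $d$ and the unordered pair $\{(a,\alpha),(b,\beta)\}$.
\end{lemma}

\begin{proof}
The first atom gives $d$. Put $\epsilon=2$ if $d=0$ and $\epsilon=1$ otherwise, and record an atom at $d+2v$ by its position $v$. We may assume $a\le b$.
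\begin{itemize}
\item If $a<b$, the first four atoms are at $0,a,b,a+b$, with masses $1,\alpha,\beta,\epsilon\rho$.
\item If $a=b$, the first three atoms are at $0,a,2a$, with masses $1,\alpha+\beta,\epsilon\rho$.
\end{itemize}
Within each case, these atoms determine the parameters. It remains to exclude that parameters with $a=b$ and primed parameters with $a'<b'$ give the same measure. This would force
\[
a'=a,\qquad b'=2a,\qquad \alpha'=\alpha+\beta,\qquad \beta'=\epsilon\rho,
\]
and the primed measure would have its fourth atom at $3a$, with mass $\epsilon^2\rho(\alpha+\beta)$.

If $d=0$, then $L=2a$ and the unprimed mass at $3a$ is $\rho(\alpha+\beta)$. This is a contradiction because $\epsilon=2$. If $d>0$, the fourth unprimed atom is at $L$ and has mass $\rho$. Hence $L=3a$, $d=a$ and $\alpha+\beta=1$. It follows that $L'=4a$, $\alpha'=1$ and $\rho'=\rho\le\frac14$. The mass at $5a=L+2a=L'+a'$ is then $\rho^2$ for one measure and $\rho$ for the other, again a contradiction.
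\end{proof}

To a measure $\mu$ on $[0,\infty)$ with finite moments, we associate the formal power series
\[
F_\mu(t)=\sum_{n\ge0}\frac{t^n}{n!}\int u^{2n}\,d\mu(u)\ \in\R[[t]].
\]
The echo measure is the image of $\mu_1\otimes\mu_2\otimes\mu_3$ under the Euclidean norm. For an absorbing scene, the multinomial formula therefore gives
\begin{equation}\label{eq:product}
F_{E_{S,\mic}}=F_{\mu_1}F_{\mu_2}F_{\mu_3}.
\end{equation}
These series diverge for every $t\neq0$, and we will recognize the factors from the way they diverge.

For $\omega>0$, let $\mathcal F_\omega$ be the space of series $f=\sum f_nt^n$ for which there exist real numbers $c_0,c_1,\dots$ such that, for every $R\in\N$,
\[
f_n=\sum_{k=0}^{R-1}c_k\,\omega^{n-k+1/2}\,\Gamma(n-k+\tfrac12)+O\big(\omega^n\Gamma(n-R+\tfrac12)\big)\qquad(n\to\infty).
\]
The $c_k$ are unique, and we define a linear map by $D_\omega f=\sum_kc_kt^k$. Constants belong to $\mathcal F_\omega$ and are annihilated by $D_\omega$.

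\begin{proposition}[Borinsky {\cite[Section~4]{borinsky}}]\label{prop:bor}
If $f,g\in\mathcal F_\omega$, then $fg\in\mathcal F_\omega$ and $D_\omega(fg)=f\,D_\omega g+g\,D_\omega f$.
\end{proposition}

\begin{lemma}\label{lem:growth}
Let $\mu$ be an axial measure with $\rho<1$. Put $\gamma=-\ln\rho/(2L)$ and $\omega(\mu)=4/\gamma^2$. Then $F_\mu\in\mathcal F_\omega$ for all $\omega\ge\omega(\mu)$. Moreover, $D_\omega F_\mu$ is a constant, which is positive if $\omega=\omega(\mu)$ and zero if $\omega>\omega(\mu)$.
\end{lemma}

\begin{proof}
By \eqref{eq:axial}, for $\operatorname{Re}z<\gamma$,
\[
\int e^{zu}\,d\mu(u)=\frac{e^{dz}(1+\alpha e^{2az})(1+\beta e^{2bz})}{1-\rho e^{2Lz}}.
\]
The denominator has simple zeros at the points $\gamma+\mathrm{i}\pi k/L$, $k\in\Z$, and the numerator is positive at $\gamma$. Hence there is $A>0$ such that the right-hand side minus $A/(\gamma-z)$ is holomorphic in a disc centered at $0$ of radius greater than $\gamma$. By Cauchy's estimates, there is $\vartheta\in(0,1)$ such that
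\[
\int u^{2n}\,d\mu(u)=(2n)!\,A\gamma^{-2n-1}\big(1+O(\vartheta^n)\big).
\]
Since $(2n)!/n!=4^n\Gamma(n+\frac12)/\sqrt\pi$, the coefficient of $t^n$ in $F_\mu$ equals
\[
\frac{A}{2\sqrt\pi}\ \omega(\mu)^{n+1/2}\,\Gamma(n+\tfrac12)\big(1+O(\vartheta^n)\big).
\]
For each $R$, the ratio $\Gamma(n+\frac12)/\Gamma(n-R+\frac12)$ grows only polynomially in $n$, so it is absorbed by any geometrically decaying factor. We obtain $D_\omega F_\mu=A/(2\sqrt\pi)$ for $\omega=\omega(\mu)$, and $D_\omega F_\mu=0$ for larger $\omega$.
\end{proof}

\begin{lemma}[Unique factorization]\label{lem:factor}
Let $\mu_1,\dots,\mu_r$ and $\mu'_1,\dots,\mu'_r$ be axial measures, all with $\rho<1$. Suppose that $\prod_iF_{\mu_i}=\lambda\prod_iF_{\mu'_i}$ for some $\lambda>0$. Then the two lists agree up to order.
\end{lemma}

\begin{proof}
Write $F_i=F_{\mu_i}$ and $G_i=F_{\mu'_i}$. Let $\omega$ be the largest of the numbers $\omega(\mu_i)$ and $\omega(\mu'_i)$. By symmetry we may assume $\omega=\omega(\mu_1)$. By Lemma~\ref{lem:growth}, $K_i=D_\omega F_i$ and $K'_i=D_\omega G_i$ are constants, and $K_1>0$.

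By Proposition~\ref{prop:bor}, the derivation $D_\omega$ maps the algebra generated by the $F_i$ and $G_i$ into itself, so it can be iterated there. Let $T$ be an indeterminate, and apply $\sum_{j\ge0}T^jD_\omega^j/j!$ to the assumed identity. Leibniz's rule yields
\[
\prod_{i=1}^r(F_i+K_iT)=\lambda\prod_{i=1}^r(G_i+K'_iT)\qquad\text{in }\R[[t]][T].
\]
Substitute $T=-F_1/K_1$. The left side vanishes. Since $\R[[t]]$ is an integral domain, $G_j=(K'_j/K_1)F_1$ for some $j$.

The measure $\nu=\mu'_j-(K'_j/K_1)\mu_1$ thus has vanishing even moments. The sum of $\nu$ and its image under $u\mapsto-u$ has all its moments equal to zero, so it vanishes. As $\nu$ is carried by $[0,\infty)$, we get $\nu=0$. The first atoms of $\mu_1$ and $\mu'_j$ both have mass $1$, so $\mu'_j=\mu_1$. We cancel this common factor and conclude by induction on $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:one}]
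Clearly (ii) implies (i). For the converse, apply Lemma~\ref{lem:sampling} to the image of $(4\pi u)^{-1}(E_{S,\mic}-E_{S',\mic'})$ under $u\mapsto f_su/c$.

By \eqref{eq:axial}, exchanging $s_i$ and $m_i$ does not change $\mu_i$. Together with \eqref{eq:invariance}, this shows that (iii) implies (ii).

Assume (ii). By \eqref{eq:product} and Lemma~\ref{lem:factor}, the axes of $\Omega'$ can be numbered so that $\mu_i=\mu'_i$ for each $i$. By Lemma~\ref{lem:1d}, they can then be oriented so that $d_i,a_i,b_i,\alpha_i,\beta_i$ are the same for both scenes. In particular $L_i=L'_i$. The isometry $\Phi$ that identifies the two coordinate systems is a congruence, and both sets in (iii) equal $\{a_i,a_i+d_i\}$.

Finally, (iii) implies that the pairs $(\Phi^{-1}\src',\Phi^{-1}\mic')$ and $(\src,\mic)$ have the same midpoint, which is \eqref{eq:midpoint}.
\end{proof}

\begin{remark}[How much absorption is needed]
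Call an axis \emph{rigid} if $\rho_i=1$. The equivalence of (ii) and (iii) persists when $S$ has one rigid axis and $S'$ is arbitrary. Indeed, (ii) gives $\prod_i\theta_i=\prod_i\theta'_i$, where $\theta_i(t)=\int e^{-tu^2}d\mu_i(u)$ and $\theta'_i$ is defined likewise from $\mu'_i$. As $t\to0^+$, the function $\theta_i$ has the asymptotic expansion $F_{\mu_i}(-t)$ if $\rho_i<1$. If $\rho_i=1$, Poisson summation gives $\theta_i(t)=L_i^{-1}\sqrt{\pi/t}$ up to an exponentially small error. So both scenes have the same number of rigid axes, and Lemma~\ref{lem:factor} matches their other axes. The last axial measure is found by division, and Lemma~\ref{lem:1d} applies.

With two rigid axes the equivalence fails, because Proposition~\ref{prop:rigid} remains valid for any common choice of floor and ceiling coefficients.
\end{remark}

\section{The minimal number of microphones}\label{sec:array}

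\subsection{Sharp thresholds}

We now locate the room in the frame of the array. Call a room a \emph{uniform cube} if it is a cube with six equal coefficients. Its \emph{twins} are its mirror images across the planes through its center that are perpendicular to a body diagonal. We introduce three nested classes of absorbing scenes:
\begin{itemize}
\item $\mathscr S_4$: the room has no symmetry other than the identity;
\item $\mathscr S_6$: the room is not a uniform cube;
\item $\mathscr S_7$: all absorbing scenes.
\end{itemize}
A property holds for a \emph{generic} array if it holds outside a semialgebraic subset of $(\R^3)^M$ of positive codimension. It then holds on an open dense set of full measure. Generic arrays on a given sphere $\Sigma$ are defined in the same way inside $\Sigma^M$.

\begin{theorem}\label{th:seven}
Let $M\in\{4,6,7\}$.
\begin{enumerate}[(i)]
\item Every array with fewer than $M$ microphones confuses two scenes of $\mathscr S_M$.
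\item A generic array of $M$ microphones determines every admissible scene of $\mathscr S_M$. So does a generic array of $M$ microphones on any given sphere.
\end{enumerate}
For $M=4$, every non-coplanar array has the property in (ii). For a generic array of six microphones, the rooms of any two confused scenes are a uniform cube and one of its twins.
\end{theorem}

The exceptional set in (ii) depends neither on the scene nor on $f_s$.

\subsection{Proof of Theorem~\ref{th:seven}(i)}

Throughout, a \emph{reflection} is an orthogonal reflection across a plane, called its mirror. By \eqref{eq:invariance}, if a reflection maps $S$ to $S'$, the two responses agree on its mirror. We therefore look for two scenes that are exchanged by several reflections, whose mirrors cover the array.

A \emph{twin frame} with vertex $\ov$ is the union of four planes through $\ov$: a base plane, and three planes perpendicular to it that meet each other at $60^\circ$.

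\begin{lemma}\label{lem:cover}
Every set $A\subset\R^3$ of at most six points lies in a twin frame whose vertex is not in $A$.
\end{lemma}

\begin{proof}
Choose a base plane $\Pi$ that contains all but at most three points of $A$. Let $P$ be the orthogonal projection of $A\setminus\Pi$ on $\Pi$. Call $\ov\in\Pi$ \emph{good} if $P$ is covered by three lines of $\Pi$ that pass through $\ov$ and meet at $60^\circ$. We need a good point outside $A$.

If $P$ lies on a line, every point of that line is good. If $P$ is an equilateral triangle, every point of its circumcircle is good, by the inscribed angle theorem.

Otherwise $P$ is a non-equilateral triangle, and $A\cap\Pi$ has at most three points. Through each vertex, draw the two lines that make an angle of $60^\circ$ with the opposite side. They meet the line of that side at two distinct good points. This gives a list of six good points. A point can be listed twice only if it is a vertex with angle $60^\circ$ or $120^\circ$, and the triangle has at most one such vertex. So there are at least five good points, and one of them is not in $A$.
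\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:seven}(i)]
\emph{At most six microphones.} Cover the array by a twin frame as in Lemma~\ref{lem:cover}. Choose orthonormal coordinates centered at its vertex in which the four planes have normals
\[
\bm v_0=(1,1,1),\qquad \bm v_1=(2,-1,-1),\qquad \bm v_2=(-1,2,-1),\qquad \bm v_3=(-1,-1,2).
\]
Let $\tau_0,\dots,\tau_3$ be the corresponding reflections. Let $\Room$ be the uniform cube $(-L/2,L/2)^3$ with any coefficient in $(0,1)$, where $L$ is so large that the open inscribed ball contains the array. Put $S=(\Room,\bm 0)$.

The product $\tau_0\tau_1$ is the half-turn about $(0,1,-1)$, namely $(x,y,z)\mapsto(-x,-z,-y)$. It preserves $S$. Permuting coordinates shows the same for $\tau_0\tau_2$ and $\tau_0\tau_3$. Hence
\[
\tau_0S=\tau_1S=\tau_2S=\tau_3S=:S'.
\]
We have $S'\ne S$, since $\tau_0(1,0,0)=\frac13(1,-2,-2)$ is not a wall normal of $\Room$. Each microphone lies on one of the four mirrors, so the array confuses $S$ and $S'$.

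\emph{At most five microphones.} Choose a plane containing all but at most two microphones, and a perpendicular plane containing the others. Let $\tau_1,\tau_2$ be the two reflections. Place the source on the common line of the planes, away from the microphones. Take a large room centered at the source, with three different side lengths and six equal coefficients in $(0,1)$. Orient it with one axis along the common line and another at an angle $\pi/8$ to the first plane. The half-turn $\tau_1\tau_2$ preserves this scene $S$, so $\tau_1S=\tau_2S$. This scene differs from $S$, because two of its axes are rotated by $\pi/4$. Both scenes belong to $\mathscr S_6$, and they are confused.

\emph{At most three microphones.} Take an admissible absorbing scene with six different coefficients, and reflect it across a plane containing the array. The two scenes belong to $\mathscr S_4$. They are distinct because the room has no nontrivial symmetry, and they are confused.
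\end{proof}

\begin{remark}
The image sources of the twin cubes are the distinct lattices $L\Z^3$ and $\tau_0(L\Z^3)$, and their unfiltered responses agree at all the microphones. With six microphones, image source localization therefore fails on some scene for every algorithm, bandwidth and recording time.
\end{remark}

\subsection{Proof of Theorem~\ref{th:seven}(ii)}

We use the midpoint relation \eqref{eq:midpoint} to place the array in a union of fixed spaces (Lemma~\ref{lem:reduce}). We then describe this union when it contains several planes (Lemmas~\ref{lem:pencil} and~\ref{lem:twin}), and we finish by counting dimensions.

Let $B\subset O(3)$ be the group of the 48 signed permutation matrices. For $\Cong\subset O(3)$, put
\[
X(\Cong)=\bigcup_{g\in\Cong}\Fix(g),\qquad \Fix(g)=\ker(g-I).
\]

\begin{lemma}\label{lem:reduce}
Suppose that a non-coplanar array confuses $S$ and $S'$. Then the scenes have the same source, and the rooms have the same center. Take this center as the origin, with axes parallel to the edges of $\Omega$. Then the symmetries of $\Room$ form a subgroup $H\subset B$, the congruences from $\Room$ to $\Room'$ form a coset $\Cong=gH\subset O(3)$ disjoint from $H$, and
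\[
\mic_j\in X(\Cong)-\src\qquad\text{for all }j.
\]
\end{lemma}

\begin{proof}
By Theorem~\ref{th:one}, the echo measures agree at each microphone. Their first atoms give $\norm{\src-\mic_j}=\norm{\src'-\mic_j}$ for all $j$. The microphones do not lie on a bisector plane, so $\src=\src'$. Hence $\Room\neq\Room'$.

By \eqref{eq:midpoint}, each point $\yv_j=(\src+\mic_j)/2$ is fixed by some congruence from $\Room$ to $\Room'$. That congruence maps the center of $\Omega$ to the center of $\Omega'$, so $\yv_j$ is equidistant from the two centers. The $\yv_j$ are not coplanar, so the centers coincide.

All congruences are now linear, and they form a coset $gH$. Symmetries permute the wall normals, so $H\subset B$. Since $\Room\ne\Room'$, the coset is disjoint from $H$. Finally, $\mic_j+\src=2\yv_j\in X(\Cong)$.
\end{proof}

In the next two lemmas, $\Room$, $\Room'$, $H$ and $\Cong$ are as in Lemma~\ref{lem:reduce}. Note that if $\tau,\tau'\in\Cong$ are reflections, then $\Cong=\tau H$ and $\tau\tau'=\tau^{-1}\tau'\in H$.

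\begin{lemma}\label{lem:pencil}
There is a finite union $Y$ of planes through a common line, independent of the scenes, with the following property. If the normals of the reflections in $\Cong$ span a space of dimension exactly two, then $X(\Cong)$ is contained in an isometric copy of $Y$.
\end{lemma}

\begin{proof}
All the mirrors contain a common unit vector $\lv$. It spans the axis of a nontrivial rotation $\tau\tau'\in B$, so it belongs to a fixed finite set. Let $Q$ be the orthogonal projection on $\lv^\perp$. For $h\in B$, define
\[
P_h=\{\zv\in\R^3:\ \langle h\zv,\lv\rangle=\langle\zv,\lv\rangle\}.
\]
We claim that there is an orthogonal map $A_h$ of $\lv^\perp$, depending only on $h$ and $\lv$, such that
\begin{equation}\label{eq:Ah}
Qh\zv=A_hQ\zv\qquad\text{for all }\zv\in P_h.
\end{equation}
If $h\lv=\lv$, then $P_h=\R^3$ and we take the restriction of $h$ to $\lv^\perp$. Otherwise $\langle h\lv,\lv\rangle<1$, so $P_h$ is a plane that does not contain $\lv$. Then $Q$ is a bijection from $P_h$ to $\lv^\perp$, and \eqref{eq:Ah} defines a linear map $A_h$. It is orthogonal because $\norm{Qh\zv}^2=\norm{\zv}^2-\langle\zv,\lv\rangle^2=\norm{Q\zv}^2$ on $P_h$.

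Fix a reflection $\tau\in\Cong$. It fixes $\lv$ and commutes with $Q$. Let $\yv\in X(\Cong)$ with $Q\yv\ne\bm 0$. There is $h\in H$ such that $\tau h\yv=\yv$, that is, $h\yv=\tau\yv$. It follows that $\yv\in P_h$ and
\begin{equation}\label{eq:angle}
A_hQ\yv=\tau Q\yv.
\end{equation}

Suppose that $\det A_h=-1$. Two line reflections of $\lv^\perp$ that agree on a nonzero vector are equal, so $A_h=\tau$ on $\lv^\perp$. By \eqref{eq:Ah} and the definition of $P_h$, the element $\tau h\in\Cong$ then fixes $P_h$ pointwise. So it is either the identity or a reflection whose mirror does not contain $\lv$. Both are impossible.

Thus $A_h$ is a rotation, say of angle $\vartheta_h$. Let $\varphi$ be the polar angle of $Q\yv$, measured from the mirror of $\tau$. Equation \eqref{eq:angle} reads $\varphi+\vartheta_h\equiv-\varphi\pmod{2\pi}$. Hence $\yv$ lies in the plane through $\R\lv$ at angle $-\vartheta_h/2$ from that mirror. There are finitely many pairs $(h,\lv)$, so these angles belong to a fixed finite list, which defines $Y$.
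\end{proof}

\begin{lemma}\label{lem:twin}
If the normals of the reflections in $\Cong$ span $\R^3$, then $\Room$ is a uniform cube and $\Room'$ is one of its twins.
\end{lemma}

\begin{proof}
Let $W$ be the group generated by these reflections, and let $W^+$ be its rotation subgroup. Products of an even number of generators lie in $H$, and products of an odd number lie in $\Cong$. Therefore
\[
W^+\subset H,\qquad W\setminus W^+\subset\Cong,
\]
and $W$ is a finite reflection group of rank three.

The group $W^+$ contains rotations with different axes, so it fixes no nonzero vector. Hence $\sum_{h\in W^+}h\ev_i=\bm 0$ for each coordinate vector $\ev_i$. Every term of this sum is a signed coordinate vector, and one term is $\ev_i$, so another is $-\ev_i$. Opposite walls of $\Room$ thus have equal coefficients, which means that $-I\in H$. Since $\det(-I)=-1$ and $\Cong\cap H=\emptyset$, we conclude that $-I\notin W$.

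The finite reflection groups of rank three are $A_3$, $B_3$, $H_3$ and $I_2(p)\times A_1$ with $p\ge2$. Those that do not contain $-I$ are $A_3$ and $I_2(p)\times A_1$ with $p$ odd \cite{humphreys}. Rotations in $B$ have order at most four, so in the second case $p=3$. In both cases $H$ contains a rotation of order three. Such an element of $B$ has an axis $\R(\pm1,\pm1,\pm1)$ and permutes the coordinate axes cyclically. As $-I\in H$ too, $\Room$ is a uniform cube and $H=B$.

Suppose that $W$ is of type $A_3$, the symmetry group of a regular tetrahedron. Its four threefold axes must be the four body diagonals of the cube. Each of its mirrors is spanned by two of these axes, and so has an equation $x_i=\pm x_j$. The reflections of $W$ then lie in $B=H$, which contradicts $\Cong\cap H=\emptyset$.

Hence $W$ is of type $I_2(3)\times A_1$. It contains the reflection whose mirror is perpendicular to its threefold axis. This reflection belongs to $\Cong$, so $\Room'$ is a twin of $\Room$.
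\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:seven}(ii)]
If $S\in\mathscr S_4$, then $H=\{I\}$ in Lemma~\ref{lem:reduce}, and $X(\Cong)$ is a single proper subspace. A translate of it cannot contain a non-coplanar array. This settles the case $M=4$.

Let $M\in\{6,7\}$. We discard the arrays with four coplanar microphones, which form a set of positive codimension. By Lemma~\ref{lem:reduce}, any remaining array that confuses two scenes lies in an isometric copy of some $X(gH)$. There are finitely many choices of $H\subset B$, and isometries depend on six parameters. We distinguish four cases, according to the dimension $r$ of the span of the normals of the reflections in $gH$. In each case the arrays lie in the projection of a semialgebraic family. Their dimension is at most the number of parameters of the family plus the dimension of its fibers \cite{bcr}.
\begin{itemize}
\item $r=0$. The matrix $g$ has three parameters, and $X(gH)$ lies in a finite union of lines. The dimension is at most $6+3+M$.
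\item $r=1$. The coset contains exactly one reflection. We take it as $g$, which leaves two parameters. The set $X(gH)$ consists of one plane and finitely many lines, and at most three microphones lie on the plane. The dimension is at most $6+2+(M+3)$.
\item $r=2$. By Lemma~\ref{lem:pencil}, the array lies in a copy of $Y$. Since $Y$ is invariant under translation along its axis, these copies depend on five parameters. The dimension is at most $5+2M$.
\item $r=3$. By Lemma~\ref{lem:twin}, only finitely many cosets occur, and each $X(gH)$ lies in a finite union of planes. The dimension is at most $6+2M$.
\end{itemize}
The resulting bounds are as follows.
\begin{center}
\begin{tabular}{c||c|c|c|c||c}
 & $r=0$ & $r=1$ & $r=2$ & $r=3$ & $3M$\\\hline
$M=6$ & 15 & 17 & 17 & 18 & 18\\
$M=7$ & 16 & 18 & 19 & 20 & 21
\end{tabular}
\end{center}
For $M=7$, every case has positive codimension, so a generic array confuses no two scenes. For $M=6$, only the case $r=3$ can occur for a generic array. The rooms are then twin uniform cubes by Lemma~\ref{lem:twin}, so every admissible scene of $\mathscr S_6$ is determined.

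Finally, a fixed sphere meets a line in a finite set, and it meets a plane in a set of dimension at most one. For arrays on that sphere, each bound above decreases by $M$, and so does the ambient dimension. The conclusions are unchanged.
\end{proof}

\section{Finite and noisy observations}\label{sec:stable}

So far, all samples have been used. We now return to a finite observation vector
\[
\xv^N(S)=\big(x_n(S,\mic_j)\big)_{1\le j\le M,\ 0\le n<N}\in\R^{MN}.
\]
Represent a scene by the vector of $\R^{27}$ formed by its source, its six first-order image sources and their six amplitudes. This vector determines the scene, since each wall lies in the bisector plane of the source and a first-order image. Let $\dist(S,S')$ be the Euclidean distance between two such vectors, minimized over the orderings of the walls.

\begin{theorem}\label{th:stable}
Let $M\in\{4,6,7\}$, and fix an array that determines every admissible scene of $\mathscr S_M$. Let $f_s>0$, and let $\mathscr K$ be a compact set of admissible scenes of $\mathscr S_M$. Then there exist $N\in\N$ and $C,\eta>0$ such that
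\[
\dist(S,S')\le C\norm{\xv^N(S)-\xv^N(S')}^{\eta}\qquad\text{for all }S,S'\in\mathscr K.
\]
In particular, if $\xv=\xv^N(S)+\ev$ with $S\in\mathscr K$, every minimizer $\widehat S$ of $\norm{\xv-\xv^N(\cdot)}$ on $\mathscr K$ satisfies $\dist(S,\widehat S)\le C(2\norm{\ev})^\eta$.
\end{theorem}

We use two classical results.
\begin{itemize}
\item A decreasing sequence of complex analytic subsets of an open set is stationary on each compact subset \cite[Chapter~5]{gr}.
\item Let $f,g$ be continuous subanalytic functions on a compact subanalytic set, with $f^{-1}(0)\subset g^{-1}(0)$. Then $|g|\le C|f|^\eta$ for some $C,\eta>0$. This is \L ojasiewicz's inequality \cite[Theorem~6.4]{bm}.
\end{itemize}

\begin{proof}
Parametrize scenes by $\xi\in\R^3\times SO(3)\times(0,\infty)^6\times(0,1]^6$, which lists the source, the axes, the six distances from the source to the walls, and the six coefficients. The admissible scenes of $\mathscr S_M$ correspond to a relatively open set, and $\mathscr K$ corresponds to a compact subset of it. By covering this subset with finitely many small closed balls, we enlarge it to a compact semialgebraic set $K$ inside the same open set.

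Fix $\xi_0\in K$. In local analytic coordinates, let $\xi$ range over a complex ball of small radius $\delta$ around $\xi_0$. Let $\qv\in\Z^3$ be the lattice index of $\rv_k$ in \eqref{eq:ism}. Uniformly in $k$, we have
\[
\rv_k(\xi)-\rv_k(\xi_0)=O\big(\delta(1+\norm{\qv})\big),\qquad
\norm{\rv_k(\xi_0)-\mic_j}\asymp1+\norm{\qv},\qquad
w_k(\xi)=O\big(e^{-\varepsilon\norm{\qv}}\big),
\]
with $\varepsilon>0$ independent of $\delta$. Each distance $\norm{\rv_k-\mic_j}$ therefore extends holomorphically to the ball, where it equals its value at $\xi_0$ times $1+O(\delta)$. Since $|\sinc z|\le e^{|\operatorname{Im}z|}$, the series \eqref{eq:samples} converges normally on the ball once $\delta$ is small enough. This choice of $\delta$ does not depend on $n$.

Consequently, near each point of $K\times K$, all the functions $x_n(\xi,\mic_j)-x_n(\xi',\mic_j)$ are holomorphic on one common complex neighborhood. The sets $\{\xv^N(\xi)=\xv^N(\xi')\}$ decrease with $N$. By stationarity and a finite covering of $K\times K$, there is $N$ such that, on $K\times K$, equality of the first $N$ samples implies equality of all samples. By the assumption on the array, the two scenes are then equal.

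\L ojasiewicz's inequality on $K\times K$, with $f=\norm{\xv^N(\xi)-\xv^N(\xi')}$ and $g=\dist$, gives the estimate. For the last assertion, minimality gives $\lVert\xv-\xv^N(\widehat S)\rVert\le\norm{\ev}$, so that $\lVert\xv^N(\widehat S)-\xv^N(S)\rVert\le2\norm{\ev}$.
\end{proof}

\section{Conclusion and open issues}

In the image source model with absorbing walls, one microphone always determines the room up to congruence. Locating the room and the source in all cases takes seven microphones, and the seventh is needed only to separate twin cubes.

Theorem~\ref{th:stable} is not quantitative: its proof gives no value for $N$, $C$ or $\eta$. The factorization of Section~\ref{sec:one} uses moments of arbitrarily high order, so it is not a numerical method either. It would be useful to estimate these constants in terms of the absorption, the sampling frequency and the size of the array.

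For rigid walls, the constructions of Theorem~\ref{th:seven}(i) with equal coefficients still apply to the unfiltered responses, so at least seven microphones are needed. We do not know whether seven suffice. Our approach would require a classification of all the identities between products of three rigid axial factors, of which Proposition~\ref{prop:rigid} gives one family.

\end{document}
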